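\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem,times}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{When Can Policy Optimization from Preferences Converge?\\ A Dichotomy over All Link Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many reward-free RLHF methods, including the federated method of Wang, Zhang and Ying, move a policy with $d$ parameters toward whichever nearby policy the evaluators prefer. We determine, for every link function and every batch size, whether an $\eps$-stationary point of this motion can be found efficiently. If the link is linear, a sine or a hyperbolic sine, $O(d^2\eps^{-6})$ one-bit comparisons suffice, with linear speedup in the number of agents. For every other link, including Bradley--Terry, Thurstone and noiseless comparisons, the sample complexity is $(1/\eps)^{\Theta(d)}$. The lower bound holds for all algorithms and at constant accuracy, even if the link is known and the return takes only four values. With single-trajectory comparisons, three values are always easy. Under Bradley--Terry preferences the problem is also PPAD-hard in a known four-armed bandit, for any fixed amount of KL regularization. The exponential dependence on $d$ disappears for this link if the output may be a lottery over policies.
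\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) can be done without a reward model: perturb the policy, ask which version is better, and step toward the winner. This needs no knowledge of the \emph{link function} that turns return differences into preference probabilities. It also suits federated training, since each answer is one bit. Wang, Zhang and Ying~\cite{WZY} built the algorithm \texttt{Par-S$^2$ZPO} on this idea and bounded the gradient of the expected return at its output. Their bound has an error floor for each fixed batch size, and it does not cover the single comparison per step used in their experiments.

Some floor is to be expected, because an unknown link can leave the expected return unidentifiable~\cite{WLJ}. The natural hope is that the method still converges, to a policy that the evaluators do not wish to perturb. Self-play alignment methods have the same rest points~\cite{Swamy,Calandriello,Tiapkin}. When all preferences come from one reward function, finding such a policy looks like ordinary nonconvex optimization, which is easy under smoothness.

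We show that this hope is justified for exactly three families of links. For all others, no algorithm is efficient. The proof rests on three ideas.
\begin{itemize}[leftmargin=*]
\item \textbf{Integrability:} Comparisons define a vector field on the distributions of the return. For the three families, this field is a positive multiple of a gradient.
\item \textbf{A normal form:} For every other link, the field can be written as $\nabla Z+Y\nabla X$ in local coordinates $(X,Y,Z)$ near some distribution on four returns.
\item \textbf{One non-gradient direction is enough:} We hide an exponentially long path in a bounded field $\nabla z+y\nabla x$ on $\R^d$. The path winds around a fixed axis, so a single planar rotation can drive the flow along all of it.
\end{itemize}

\subsection{Main Contributions}

\paragraph{A Complete Dichotomy.} Theorem~\ref{thm:main} classifies all links, for all batch sizes and any number of agents. The sample complexity is either polynomial or $(1/\eps)^{\Theta(d)}$. The standard choice models lie on the exponential side.

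\paragraph{Computational Hardness.} Unlimited data does not remove the obstacle. Theorem~\ref{thm:ppad} proves PPAD-hardness under known Bradley--Terry preferences, both for one prompt with four responses and for log-linear policies with many prompts.

\paragraph{A Way Around the Barrier.} Theorem~\ref{thm:lottery} finds a stationary lottery over policies with a number of comparisons that is quadratic in $d$. It applies to every analytic link, and to every link when there are finitely many returns.

\subsection{Related Work}

\textbf{Zeroth-order RLHF:} Zhang and Ying analyzed zeroth-order policy optimization with a known link~\cite{ZPG} and with an unknown one~\cite{ZSPO}, and~\cite{WZY} is the federated version of the latter. These works measure the gradient of the expected return. We measure the mean update direction itself, which comparisons identify for every link.

\textbf{Nash learning from human feedback:} Over unrestricted action distributions, the preference game is convex--concave~\cite{Munos,Swamy}. For parameterized policies, Tiapkin et al.~\cite{Tiapkin} prove convergence under an approximate Polyak--\L{}ojasiewicz condition. Our results show that some condition beyond smoothness is necessary even for local convergence, and even under Bradley--Terry preferences.

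\textbf{Hardness of equilibria:} Hirsch, Papadimitriou and Vavasis~\cite{HPV} proved exponential query bounds for Brouwer fixed points by surrounding a hidden path with forward, inward and backward layers. Rubinstein~\cite{Rub} used error-correcting codes to reach constant accuracy in the Euclidean norm. We use both ideas. Hardness is also known for nonconvex--nonconcave min-max problems~\cite{DSZ,BC,BCCH} and, closest to our setting, for symmetric equilibria of antisymmetric payoffs~\cite{APSY}. Those reductions are free to design the payoff. Ours is fixed by the link and depends on each policy through three numbers, so the skew part of the Jacobian of the field has rank at most two. The new step is to obtain hardness at constant accuracy under this restriction.

\textbf{Utility theory:} Whether local preferences come from a utility function is a classical question~\cite{Samuelson}. The potential in our upper bound is a weighted utility in the sense of Chew~\cite{Chew} and Fishburn~\cite{Fishburn}. Our dichotomy shows that this kind of integrability also decides the sample complexity.

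\section{Preliminaries}

This section fixes the feedback model, the notation and the class of algorithms.

\subsection{Preference-based Reinforcement Learning}

\textbf{Episodic RL.} We use the model of~\cite{WZY}. An MDP has horizon $H\ge2$ and arbitrary state and action spaces. Each trajectory has a return in $[0,H]$. Policies $\pi_\theta$ are indexed by $\theta\in\R^d$, and $V(\theta)$ is the expected return.

\textbf{Preference Feedback.} An evaluator compares two batches of $D$ trajectories with mean returns $\bar r$ and $\bar r'$, and prefers the first with probability $\sigma(\bar r-\bar r')$. A \emph{link} is any $\sigma:[-H,H]\to[0,1]$ for which $\varsigma=\sigma-\frac12$ is odd, nondecreasing, and positive on $(0,H]$. Continuity is not required. The majority vote of an odd panel is again a link.

\textbf{Preference Gradient.} Let $\bar r_\theta$ and $\bar r_{\theta'}$ be the means of independent batches from $\pi_\theta$ and $\pi_{\theta'}$. Define
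\[
\Phi(\theta,\theta')=\E\,\varsigma(\bar r_\theta-\bar r_{\theta'}),\qquad F(\theta)=\nabla_1\Phi(\theta,\theta).
\]
Thus $\pi_{\theta+v}$ beats $\pi_\theta$ with probability $\frac12+\ip{F(\theta)}{v}$, to first order. With one comparison per agent and perturbation distance $\mu$, the expected update direction of \texttt{Par-S$^2$ZPO} is $2\mu F(\theta)+O(\mu^2)$ as $\mu\to0$. For $D=1$, $F$ is also the expected update of unregularized self-play policy gradient~\cite{Tiapkin}. For a linear link, $F$ is a multiple of $\nabla V$.

\subsection{Notations}

Norms are Euclidean, $e_i$ is the $i$-th unit vector, and $\nabla_1$ is the gradient in the first argument. A function is \emph{$1$-smooth} if its gradient is $1$-Lipschitz. We set $g/\|g\|=0$ when $g=0$. The Pfaffian of four numbers in $[0,H]$ is
\[
\Pf(a,b,c,e)=\varsigma(a-b)\varsigma(c-e)-\varsigma(a-c)\varsigma(b-e)+\varsigma(a-e)\varsigma(b-c).
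\]
It vanishes when two arguments coincide. The equation $\Pf(a,b,a_+,a_-)=0$ can be written as
\begin{equation}\label{eq:rank2}
\varsigma(a-b)\,\varsigma(a_+-a_-)=\varsigma(a-a_-)\,\varsigma(a_+-b)-\varsigma(a_+-a)\,\varsigma(b-a_-).
\end{equation}

\subsection{Federated Protocols}

Each of $K$ agents has its own copy of the environment. As in~\cite{WZY}, the sample complexity $M$ is the total number of episodes. In our lower bound, the algorithm may be randomized and adaptive, may play any actions, and is told the link and the return of every episode. Its communication, computation and preference queries are unlimited.

\section{Algorithms}

Algorithm~\ref{alg:one} is a minibatch form of dueling gradient ascent~\cite{YJ} with the binary perturbations of~\cite{WZY}. Given a shared seed, it sends one bit per comparison. Its parameters do not depend on the link.

\begin{algorithm}[h]
\caption{Federated preference ascent}\label{alg:one}
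set $\theta_1=0$, $\alpha=T^{-1/2}$ and $\mu=\frac12(KN)^{-1/4}$\;
\For{$t=1$ \KwTo $T$}{
\For{each agent $k\le K$ and each $j\le N$}{
draw a fresh uniform $v_{k,j}\in\{-1,1\}^d$ from the shared seed\;
compare fresh batches from $\theta_t+\mu v_{k,j}$ and $\theta_t$\;
broadcast $o_{k,j}=1$ if the first wins, and $o_{k,j}=-1$ otherwise\;}
set $\hat g_t=(2\mu KN)^{-1}\sum_{k,j}o_{k,j}v_{k,j}$ and $\theta_{t+1}=\theta_t+\alpha\hat g_t/\|\hat g_t\|$\;}
\Return $\theta_R$ with $R$ uniform on $\{1,\dots,T\}$\;
\end{algorithm}

Algorithm~\ref{alg:two} returns a \emph{lottery}, that is, a finitely supported distribution $\lambda$ on $\R^d$. We write $\Phi(\theta,\lambda)=\E_{\theta'\sim\lambda}\Phi(\theta,\theta')$. The algorithm is a double oracle method~\cite{MGB} in which one local step replaces the best response. The comparisons behind each estimate can be split evenly among the agents.

\begin{algorithm}[h]
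\caption{Preference ascent with a population}\label{alg:two}
set $\cC=\{0\}$ and $\delta=\eps^2/16$\;
\For{$j=1,2,\dots$, allowing each estimate a failure probability of $1/(100j^4)$,}{
estimate $\Phi$ on $\cC\times\cC$ within $\delta$ by a skew-symmetric matrix $\hat\Phi$\;
find by linear programming a lottery $\lambda$ on $\cC$ with $\hat\Phi(\theta,\lambda)\le0$ for all $\theta\in\cC$\;
\For{$\theta\in\cC$}{
estimate $\nabla_1\Phi(\theta,\lambda)$ within $\eps/8$ by $\hat g$, and set $\theta^+=\theta+\frac\eps2\hat g/\|\hat g\|$\;
estimate $\Phi(\theta^+,\lambda)$ within $\delta$\;}
\eIf{some estimate of $\Phi(\theta^+,\lambda)$ exceeds $3\delta$}{add one such $\theta^+$ to $\cC$\;}{\Return $\lambda$\;}}
\end{algorithm}

\section{Main Results}

\subsection{Definitions and Assumptions}

\begin{assumption}\label{as:smooth}
The functions $V:\R^d\to\R$ and $\Phi:\R^{2d}\to\R$ are $1$-smooth.
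\end{assumption}
An \emph{instance} is an MDP together with a policy class satisfying Assumption~\ref{as:smooth}.

\begin{definition}
\textbf{(Stationarity)} A policy $\theta$ is $\eps$-stationary if $\|F(\theta)\|\le\eps$. A lottery $\lambda$ is $\eps$-stationary if $\E_{\theta\sim\lambda}\|\nabla_1\Phi(\theta,\lambda)\|\le\eps$. A field $F$, or its instance, is \emph{confined} if $\ip{F(\theta)}{\theta}\le0$ whenever $\|\theta\|\ge1$.
\end{definition}
The two notions of stationarity agree for a point mass. By Brouwer's theorem, a confined field has a zero in the unit ball. Our hard instances are confined, so they always have a solution.

\begin{definition}
\textbf{(Integrable link)} A link is \emph{integrable} if, on $[-H,H]$, the function $\varsigma(a)$ is a constant multiple of $a$, of $\sin(ka)$, or of $\sinh(ka)$, for some $k>0$.
\end{definition}

\subsection{The Dichotomy}

\begin{theorem}\label{thm:main}
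Fix a horizon $H\ge2$, a link $\sigma$ and a batch size $D\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\sigma$ is integrable, then on every instance Algorithm~\ref{alg:one} satisfies
\[
\E\|F(\theta_R)\|\le C\left(\frac1{\sqrt T}+\frac{\sqrt d}{(KN)^{1/4}}\right),
\]
where $C$ depends only on $\sigma$ and $H$. The same holds for every link if $D=1$ and the return takes at most three values, with $C$ depending also on these values.
\item If $\sigma$ is not integrable, there are four returns and a constant $\eps_0>0$ with the following property. Let $d\ge4$ and $0<\eps\le\eps_0$. For every algorithm that uses at most
\[
(\eps_0/\eps)^{d/30}
\]
episodes, there is a confined instance with only these four returns on which it outputs an $\eps$-stationary policy with probability at most $1/6$. For the Bradley--Terry link $\sigma(a)=1/(1+e^{-a})$, any four distinct returns can be used, with $\eps_0$ depending on them.
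\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:tight}
Fix $H$, $\sigma$ and $D$. For $d\ge4$ and all $\eps$ below a constant, the sample complexity of finding an $\eps$-stationary policy with probability $2/3$ on confined instances is $O(d^2\eps^{-6})$ if $\sigma$ is integrable, and $(1/\eps)^{\Theta(d)}$ otherwise.
\end{corollary}

We draw three conclusions.
\begin{itemize}[leftmargin=*]
\item For integrable links, $O(\eps^{-2})$ rounds suffice, and the work per agent falls as $1/K$ for $K\le d^2\eps^{-4}$. For other links, polynomially many agents, each running polynomially many episodes per round, need $2^{\Omega(d)}$ rounds at the constant accuracy $\eps_0/2$.
\item Larger batches change $\eps_0$ but never the side of the dichotomy. Panels can move a link to the hard side. The majority of an odd number $P\ge3$ of linear evaluators has a link that is a polynomial of degree $P$ near zero, and so is not integrable.
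\item The lower bound concerns $F$ and is consistent with the bound on $\nabla V$ in~\cite{WZY}. It shows that the error floor there cannot be explained as fast convergence to a locally preferred policy in place of a stationary point of $V$.
\end{itemize}

The next result concerns computation when everything is known. Regularized self-play and online IPO follow the field $F_\beta=F-\beta\nabla_\theta\KL(\pi_\theta\|\pi_{\rm ref})$~\cite{Calandriello,Tiapkin}.

\begin{theorem}\label{thm:ppad}
Let $\sigma$ be the Bradley--Terry link and let $D=1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Fix a four-armed bandit with distinct rational rewards, a rational $\pi_{\rm ref}$ of full support, and a rational $\beta\ge0$. For some constant $\eps_0>0$, finding $\theta$ with $\|F_\beta(\theta)\|\le\eps_0$ is PPAD-hard. The input is a procedure that evaluates $\theta\mapsto\pi_\theta$ and its Jacobian to any precision in polynomial time. Hardness holds even if the Jacobian is bounded by $1$ and $1$-Lipschitz, and $F_\beta$ is confined.
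\item Let the input be an explicit distribution over prompts $\mathsf{x}$, each with at most three responses $a$ and rewards in $\{0,1,2\}$, and a log-linear class $\pi_\theta(a|\mathsf x)\propto\pi_{\rm ref}(a|\mathsf x)e^{\ip{\theta}{\phi(\mathsf x,a)}}$. Compared responses share their prompt. Finding $\theta\in[0,1]^d$ with $\ip{F(\theta)}{\theta'-\theta}\le\eps$ for all $\theta'\in[0,1]^d$ is PPAD-hard for some $\eps=1/\mathrm{poly}(d)$.
\end{enumerate}
\end{theorem}

The sample barrier comes from insisting on a single parameter vector.

\begin{theorem}\label{thm:lottery}
Let $0<\eps\le1$. With probability at least $0.95$, Algorithm~\ref{alg:two} returns an $\eps$-stationary lottery after at most
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $d^2(2/\eps)^{O(m)}$ comparisons, for any link, if the batch mean takes at most $m$ values;
\item $d^2\exp(O(\log^2(2/\eps)))$ comparisons, for any returns, if $\sigma$ is real-analytic on $[-H,H]$. Here the constant depends on $\sigma$ and $H$.
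\end{enumerate}
\end{theorem}
In particular, on the instances of Theorem~\ref{thm:main}(b), a stationary lottery costs only $\mathrm{poly}(d,1/\eps)$ episodes. Theorems~\ref{thm:ppad} and~\ref{thm:lottery} are proved in Appendices~\ref{app:ppad} and~\ref{app:lottery}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The proof uses three lemmas, which are proved in the appendix. The first is a standard estimate.

\begin{lemma}\label{lem:est}
Let $f:\R^d\to[-\frac12,\frac12]$ be $1$-smooth. Let $(v_j,o_j)$, $j\le m$, be independent pairs with $v_j$ uniform on $\{-1,1\}^d$, $o_j\in\{-1,1\}$ and $\E[o_j|v_j]=2f(\theta+\mu v_j)$. Put $\hat g=(2\mu m)^{-1}\sum_jo_jv_j$ and $\mathrm{err}=\|\hat g-\nabla f(\theta)\|$. Then
\[
\E[\mathrm{err}]\le2\mu\sqrt d+\frac{\sqrt d}{2\mu\sqrt m}.
\]
For $\zeta\le1$, taking $\mu=\zeta/(4\sqrt d)$ and $m=O(d^2\zeta^{-4}\log(2/\delta))$ gives $\mathrm{err}\le\zeta$ with probability $1-\delta$. Moreover, for every $\alpha>0$,
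\begin{equation}\label{eq:step}
f(\theta+\alpha\hat g/\|\hat g\|)-f(\theta)\ge\alpha\left(\|\nabla f(\theta)\|-2\,\mathrm{err}\right)-\alpha^2/2.
\end{equation}
\end{lemma}

\paragraph{Part (a).} For an integrable link, let $[a_-,a_+]=[0,H]$. The subtraction formulas give $\varsigma(a-b)=f(a)g(b)-g(a)f(b)$ for suitable $f,g$, and substitution shows that $\Pf\equiv0$. In the three-value case, let $a_-<a_+$ be the extreme returns; if there is only one return, then $F=0$. In both cases, (\ref{eq:rank2}) holds for all possible batch means $a,b$. Define
\[
A(\theta)=\E\,\varsigma(\bar r_\theta-a_-),\qquad S(\theta)=A(\theta)+\E\,\varsigma(a_+-\bar r_\theta),\qquad U=A/S.
\]
Then $\varsigma((a_+-a_-)/2)\le S\le1$ and $0\le U\le1$. Taking expectations in (\ref{eq:rank2}) gives
\[
\Phi(\theta,\theta')=\frac{S(\theta)S(\theta')}{\varsigma(a_+-a_-)}\,\bigl(U(\theta)-U(\theta')\bigr).
\]
The first factor lies between two positive constants $m_-$ and $m_+$. Apply Lemma~\ref{lem:est} to $f=\Phi(\cdot,\theta_t)$, which vanishes at $\theta_t$. We get
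\[
U(\theta_{t+1})-U(\theta_t)\ge\frac{\alpha\|F(\theta_t)\|}{m_+}-\frac{2\alpha\,\mathrm{err}_t+\alpha^2/2}{m_-},\qquad \E[\mathrm{err}_t]\le\frac{2\sqrt d}{(KN)^{1/4}}.
\]
The left sides sum to at most $1$. Taking expectations and dividing by $\alpha T=\sqrt T$ proves (a).

\paragraph{Part (b): the normal form.} Fix returns $r_0,\dots,r_3$. Describe a distribution on them by $p=(p_1,p_2,p_3)$, with $p_0=1-p_1-p_2-p_3$. Let $Q(p,q)=\E\,\varsigma(\bar r-\bar r')$ for independent batches drawn from $p$ and $q$. This is a polynomial. Put $W(p)=\nabla_1Q(p,p)$. If $\pi_\theta$ has return distribution $p(\theta)$, then
\begin{equation}\label{eq:pull}
\Phi(\theta,\theta')=Q(p(\theta),p(\theta')),\qquad F(\theta)=\sum_{i=1}^3W_i(p(\theta))\,\nabla p_i(\theta).
\end{equation}

\begin{lemma}\label{lem:twist}
If $\sigma$ is not integrable, there are $r_0,\dots,r_3\in[0,H]$ and a distribution $p^*$ of full support with $\ip{W}{\curl W}(p^*)\ne0$. For the Bradley--Terry link, any four distinct returns work.
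\end{lemma}

We use Darboux's theorem in dimension three~\cite[Theorem 2.5.1]{Geiges}. It states that if a smooth field $W$ satisfies $\ip{W}{\curl W}\ne0$ at $p^*$, then there are smooth local coordinates $(X,Y,Z)$, vanishing at $p^*$, such that
\begin{equation}\label{eq:darboux}
W=\nabla Z+Y\nabla X.
\end{equation}
Let $\Psi$ be the inverse of this chart, restricted to a small closed cube around $0$ whose image consists of distributions of full support. It does not depend on $d$ or $\eps$.

\paragraph{Part (b): a hard field.} Let $n=\lfloor(d-2)/2\rfloor$, so that $n\ge d/5$. Write $u\in\R^d$ as $(c,w_1,w_2)\in\mathbb C\times\R^n\times\R^n$, with one further coordinate if $d$ is odd. That coordinate is zero at all points that we specify.

Let $\cX\ni0$ be a subset of the unit ball of $\R^n$ whose points are at least $\eta$ apart, where $0<\eta\le1$. A \emph{path system} is a directed graph on $\cX$ with in-degrees and out-degrees at most one, in which $0$ has an outgoing edge and no incoming edge. An \emph{end} is a vertex $\xi\ne0$ of total degree one. The next lemma is the core of the proof.

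\begin{lemma}\label{lem:field}
Let $\rho=\eta/10^4$. For every path system there are $C^1$ functions $x,y,z:\R^d\to\R$ such that, with $G=\nabla z+y\nabla x$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item the functions $x$, $\rho^2y$ and $\rho^2z$, their gradients, and the Lipschitz constants of their gradients are bounded by an absolute constant;
\item $\ip{G(u)}{u}\le-\|u\|/2$ whenever $\|u\|\ge2$;
\item $\|G(u)\|\ge\rho/8$, unless $u$ is within $\rho$ of $(1,\xi,\xi)$ for an end $\xi$;
\item the values of $x,y,z$ at $u$ depend on the graph only through the edges at the vertices within $\rho$ of $w_1$ or $w_2$. There are at most two such vertices.
\end{enumerate}
\end{lemma}

\paragraph{Part (b): the instance.} For a small constant $b>0$, define
\begin{equation}\label{eq:inst}
p(\theta)=\Psi\bigl(b\,x(2\theta),\ b\rho^2y(2\theta),\ b^2\rho^2z(2\theta)\bigr).
\end{equation}
The MDP has one initial state and four absorbing states, which determine the returns $r_0,\dots,r_3$. The first action $a\in\R^d$ leads to an absorbing state drawn from $p(a)$. The policy $\pi_\theta$ plays $a=\theta$.

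By (i), the argument of $\Psi$, its Jacobian and the Lipschitz constant of its Jacobian are $O(b)$. We can therefore fix $b$, independently of $d$, $\eta$ and the graph, so that (\ref{eq:inst}) is well defined and Assumption~\ref{as:smooth} holds. By (\ref{eq:pull}), (\ref{eq:darboux}) and the chain rule,
\[
F(\theta)=2b^2\rho^2\,G(2\theta).
\]
The instance is confined by (ii). Set $\eps_1=b^2/(8\cdot10^{12})$, $\eps_0=\eps_1/12^6$ and $\eta=(\eps/\eps_1)^{1/3}$, so that $b^2\rho^3/4=2\eps$. By (iii), $\|F(\theta)\|\ge2\eps$ unless $2\theta$ is within $\rho$ of $(1,\xi,\xi)$ for an end $\xi$.

\paragraph{Part (b): counting episodes.} Let $\cX\ni0$ be a maximal $\eta$-separated subset of the unit ball. Comparing volumes gives $|\cX|\ge\eta^{-n}$. Hence
\[
\sqrt{|\cX|}\ge(\eps_1/\eps)^{n/6}\ge12\,(\eps_0/\eps)^{d/30}.
\]
A \emph{vertex query} returns the edges at a given vertex. By (iv), two such queries simulate an episode, and preferences can be simulated from the returns. We spend two more queries on the vertices that (iv) associates with twice the output. An algorithm with $M\le(\eps_0/\eps)^{d/30}$ episodes thus becomes one with $q=2M+2\le\sqrt{|\cX|}/3$ queries, and it succeeds only if it queries an end.

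Let the graph be a single path $0=\xi_0\to\xi_1\to\dots\to\xi_q$ through uniformly random distinct vertices. Its only end is $\xi_q$. Consider a modified run in which the $j$-th query is answered correctly if it lies in $\{\xi_0,\dots,\xi_{j-1}\}$, and is answered with no edges otherwise. In this run, the $j$-th query depends only on $\xi_0,\dots,\xi_{j-1}$ and independent randomness. It therefore lies in $\{\xi_j,\dots,\xi_q\}$ with probability at most $q/(|\cX|-q)$. If this happens for no $j$, the true and modified runs coincide and $\xi_q$ is never queried. The average success probability is thus at most $q^2/(|\cX|-q)\le1/6$, and some fixed path attains this bound. This proves Theorem~\ref{thm:main}.

\paragraph{Proof of Corollary~\ref{cor:tight}.} For integrable links, take $T$ of order $\eps^{-2}$ and $KN$ of order $d^2\eps^{-4}$, and apply Markov's inequality. For other links, only the upper bound remains. The field $F$ is $\sqrt2$-Lipschitz and has a zero in the unit ball. Use Lemma~\ref{lem:est} to estimate $F$ within $\eps/4$ on an $\eps/4$-net of at most $(9/\eps)^d$ points. The point with the smallest estimated norm is $\eps$-stationary.

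\paragraph{Stochastic policies.} The lower bound does not rely on deterministic actions. Suppose $\pi_\theta$ adds Gaussian noise of covariance $\tau^2I/d$ to $\theta$. Then $p$, its Jacobian and hence $F$ change uniformly by $O(\tau)$. For $\tau$ a small constant times $\eps$, the same proof applies.

\section{Conclusion}

For smooth policy classes, the link function alone decides whether a policy that is stationary for the evaluators' preferences can be found with polynomially many samples. It can for linear, sine and hyperbolic sine links, and for no others. Under Bradley--Terry preferences, a convergence theory for reward-free RLHF must therefore assume more than smoothness, or change the target, for example to a lottery. Our lower bounds are worst-case, and the constant $\eps_0$ is small and not optimized. We leave open whether Theorem~\ref{thm:lottery}(b) can be made polynomial in $1/\eps$.

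\begin{thebibliography}{99}\small
\bibitem{Aczel} J. Acz\'el. \emph{Lectures on Functional Equations and Their Applications}. Academic Press, 1966.
\bibitem{APSY} I. Anagnostides, I. Panageas, T. Sandholm, and J. Yan. The complexity of symmetric equilibria in min-max optimization and team zero-sum games. arXiv:2502.08519, 2025.
\bibitem{BC} M. Bernasconi and M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.
\bibitem{BCCF} M. Bernasconi, M. Castiglioni, A. Celli, and G. Farina. Improved hardness results for min-max optimization with coupled constraints. arXiv:2411.03248, 2024.
\bibitem{BCCH} M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
\bibitem{Calandriello} D. Calandriello et al. Human alignment of large language models through online preference optimisation. ICML, 2024.
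\bibitem{Chew} S. H. Chew. A generalization of the quasilinear mean with applications to the measurement of income inequality and decision theory resolving the Allais paradox. \emph{Econometrica}, 51, 1983.
\bibitem{DSZ} C. Daskalakis, S. Skoulakis, and M. Zampetakis. The complexity of constrained min-max optimization. STOC, 2021.
\bibitem{Federer} H. Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.}, 93, 1959.
\bibitem{Fishburn} P. C. Fishburn. Transitive measurable utility. \emph{J. Economic Theory}, 31, 1983.
\bibitem{Geiges} H. Geiges. \emph{An Introduction to Contact Topology}. Cambridge University Press, 2008.
\bibitem{HPV} M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity}, 5, 1989.
\bibitem{Justesen} J. Justesen. A class of constructive asymptotically good algebraic codes. \emph{IEEE Trans. Inform. Theory}, 18, 1972.
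\bibitem{MGB} H. B. McMahan, G. J. Gordon, and A. Blum. Planning in the presence of cost functions controlled by an adversary. ICML, 2003.
\bibitem{Munos} R. Munos et al. Nash learning from human feedback. ICML, 2024.
\bibitem{Pap} C. H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. \emph{J. Comput. System Sci.}, 48, 1994.
\bibitem{Rub} A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.
\bibitem{Samuelson} P. A. Samuelson. The problem of integrability in utility theory. \emph{Economica}, 17, 1950.
\bibitem{Swamy} G. Swamy, C. Dann, R. Kidambi, Z. S. Wu, and A. Agarwal. A minimaximalist approach to reinforcement learning from human feedback. ICML, 2024.
\bibitem{Tiapkin} D. Tiapkin et al. Proximal point Nash learning from human feedback. arXiv:2505.19731, 2025.
\bibitem{WZY} D. Wang, Q. Zhang, and L. Ying. Efficient federated RLHF via zeroth-order policy optimization. arXiv:2604.17747, 2026.
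\bibitem{WLJ} Y. Wang, Q. Liu, and C. Jin. Is RLHF more difficult than standard RL? NeurIPS, 2023.
\bibitem{YJ} Y. Yue and T. Joachims. Interactively optimizing information retrieval systems as a dueling bandits problem. ICML, 2009.
\bibitem{ZPG} Q. Zhang and L. Ying. Zeroth-order policy gradient for reinforcement learning from human feedback without reward inference. arXiv:2409.17401, 2024.
\bibitem{ZSPO} Q. Zhang and L. Ying. Sign-SZPO: Provable preference-based reinforcement learning with an unknown link function. arXiv:2506.03066, 2025.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:est}}

Let $v^{(i)}$ be $v$ with its $i$-th entry replaced by an independent uniform variable on $[-1,1]$. The fundamental theorem of calculus gives
\[
(\E\hat g)_i=\mu^{-1}\E[f(\theta+\mu v)v_i]=\E\,\partial_if(\theta+\mu v^{(i)}).
\]
This is within $\mu\,\E\|v^{(i)}-v\|=\mu$ of $\E\,\partial_if(\theta+\mu v)$. Also $\|\E\nabla f(\theta+\mu v)-\nabla f(\theta)\|\le\mu\sqrt d$. So the bias is at most $2\mu\sqrt d$.

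The vector $\hat g$ is an average of $m$ independent vectors of norm $\sqrt d/(2\mu)$. A variance computation gives the bound in expectation, and the bounded differences inequality gives the bound in probability. Finally,
\[
\ip{\nabla f(\theta)}{\hat g/\|\hat g\|}\ge\|\hat g\|-\mathrm{err}\ge\|\nabla f(\theta)\|-2\,\mathrm{err},
\]
and smoothness gives (\ref{eq:step}).

\section{Proof of Lemma~\ref{lem:twist}}

Write $h=\ip{W}{\curl W}$. Since $h$ is a polynomial, it suffices to choose returns for which it is not identically zero.

\paragraph{The value at $p=0$.} Let $g_{ij}=\varsigma((r_i-r_j)/D)$ and $g_i=g_{i0}$. At $p=q=0$, every trajectory has return $r_0$. The derivative in $p_i$ there is $D$ times the effect of changing one return in the first batch to $r_i$, and similarly for $q_j$. Therefore
\[
W_i(0)=Dg_i,\qquad B_{ij}:=\frac{\partial^2Q}{\partial p_i\,\partial q_j}(0,0)=D^2(g_{ij}-g_i+g_j).
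\]
The matrix $B$ is skew-symmetric, and $W(p)=\nabla_pQ(p,0)+Bp+O(\|p\|^2)$. The first term is a gradient, so $\curl W(0)=-2(B_{23},B_{31},B_{12})$. The products $g_ig_j$ cancel in the inner product, leaving
\begin{equation}\label{eq:h0}
h(0)=-2D^3(g_1g_{23}+g_2g_{31}+g_3g_{12})=2D^3\Pf(r_0/D,\dots,r_3/D).
\end{equation}
For the Bradley--Terry link, $\varsigma(a-b)=\frac12(e^a-e^b)/(e^a+e^b)$. Schur's Pfaffian identity gives
\[
\Pf(a_0,\dots,a_3)=\frac14\prod_{i<j}\tanh\frac{a_i-a_j}{2},
\]
which is nonzero for distinct arguments. This settles that link. For a general link, (\ref{eq:h0}) finishes the proof unless $\Pf$ vanishes on $I^4$, where $I=[0,H/D]$. Assume from now on that it does.

\paragraph{The link near zero.} We use a standard smoothing argument for functional equations~\cite{Aczel}. By (\ref{eq:rank2}),
\begin{equation}\label{eq:fe}
\varsigma(a-b)=f(a)g(b)-g(a)f(b)\qquad(a,b\in I),
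\end{equation}
where $f(a)=\varsigma(a)$ and $g(a)=\varsigma(H/D-a)/\varsigma(H/D)$. The functions $f,g$ are linearly independent in $L^1(I)$, since otherwise $\varsigma(a-b)$ would vanish almost everywhere. So there is a smooth $\varphi$, supported inside $I$, with $\int g\varphi=1$ and $\int f\varphi=0$. Then $f(a)=\int\varsigma(a-b)\varphi(b)\,db$ is smooth on $I$. Likewise $g$ is smooth.

By (\ref{eq:fe}), $\varsigma$ is smooth near $0$, and oddness gives $f''(0)=0$. Differentiating (\ref{eq:fe}) twice in $b$ at $b=0$ gives $\varsigma''=g''(0)\,\varsigma$ on $I$. As $\varsigma(0)=0$, the function $\varsigma$ agrees on $I$ with a function $\varsigma^*$ that is a multiple of $a$, $\sin(ka)$ or $\sinh(ka)$.

\paragraph{The first departure from $\varsigma^*$.} Since $\sigma$ is not integrable, we have $D\ge2$, and the set of $a\in[0,H]$ with $\varsigma(a)\ne\varsigma^*(a)$ is nonempty. Its infimum $a^*$ is at least $H/D$. Choose $\bar a$ in this set with $\bar a(1-\frac1{3D})<a^*$, and take $r_i=i\bar a/3$.

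Every difference of batch means other than $\pm\bar a$ is then smaller than $a^*$ in absolute value. Define $Q^*$ and $W^*$ from $\varsigma^*$, and let $\kappa=\varsigma(\bar a)-\varsigma^*(\bar a)\ne0$. We obtain
\[
Q=Q^*+\kappa(p_3^Dq_0^D-p_0^Dq_3^D),\qquad W=W^*+\kappa W',\qquad W'=p_0^D\nabla(p_3^D)-p_3^D\nabla(p_0^D).
\]
Any field of the form $S\nabla A-A\nabla S$ is orthogonal to its curl $2\nabla S\times\nabla A$. The field $W'$ has this form, and so does $W^*$ by the subtraction formulas. Hence
\[
h=\kappa\bigl(\ip{W^*}{\curl W'}+\ip{W'}{\curl W^*}\bigr).
\]
Near $p=0$,
\[
W'=Dp_3^{D-1}\bigl(e_3+O(\|p\|)\bigr),\qquad \curl W'=2D^2p_3^{D-1}\bigl(e_2-e_1+O(\|p\|)\bigr).
\]
The formulas for $W(0)$ and $\curl W(0)$ apply to $W^*$ with the same numbers $g_{ij}$. They give
\[
h=2\kappa D^3p_3^{D-1}\bigl((g_2-g_1)-(g_{12}-g_1+g_2)+O(\|p\|)\bigr)=-2\kappa D^3p_3^{D-1}\bigl(g_{12}+O(\|p\|)\bigr).
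\]
Since $g_{12}\ne0$, the polynomial $h$ is not identically zero.

\section{Proof of Lemma~\ref{lem:field}}

Write $c=c_1+ic_2$ and $Ju=(ic,0,0)$. Note that $\ip{Ju}{u}=0$.

\subsection{Drawing the graph}

Let $\varphi(t)$ equal $0$ for $t\le0$, $(1-\cos t)/2$ on $[0,\pi]$, and $1$ for $t\ge\pi$. Draw each edge $\xi\to\xi'$ as the arc
\[
\gamma(t)=\bigl(e^{it},\ \xi+\varphi(t)(\xi'-\xi),\ \xi+\varphi(t-\pi)(\xi'-\xi)\bigr),\qquad0\le t\le2\pi.
\]
Add the \emph{initial arc} $\gamma(t)=(e^{it}\cos t,0,0)$, $-\pi/2\le t\le0$. It joins the origin to $(1,0,0)$ with velocity $(ie^{2it},0,0)$.

Consecutive arcs meet at a point $(1,\xi,\xi)$ with the same velocity $(i,0,0)$. They join into curves with $\|\gamma\|\le\sqrt3$, $1\le\|\gamma'\|\le\sqrt2$, and $2$-Lipschitz $\gamma'$. Let $\Gamma$ be their union. The endpoints of these curves are the origin and the points $(1,\xi,\xi)$ for ends $\xi$.

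Call $t$ modulo $2\pi$ the \emph{phase}. Two different positions on the curves with the same phase are at least $\eta$ apart. Indeed, at phase $0$ there is at most one position per vertex. At a phase in $(0,\pi]$, the block $w_2$ equals the tail of the edge. At a phase in $[\pi,2\pi)$, the block $w_1$ equals the head of the edge, or $0$ on the initial arc, and $0$ is not a head.

We next prove a bound on the reach of $\Gamma$, in the sense of~\cite{Federer}. If $\bar u$ is a point of $\Gamma$ nearest to $u$, and $\nu=u-\bar u$, then
\begin{equation}\label{eq:reach}
\ip{\nu}{v-\bar u}\le\frac{10}\eta\,\|\nu\|\,\|v-\bar u\|^2\qquad\text{for all }v\in\Gamma.
\end{equation}
This is immediate if $\|v-\bar u\|\ge\eta/10$, so assume otherwise. Let $\Delta\in[0,\pi]$ be the circular distance between the two phases. If both points are on the initial arc, then $\Delta\le\pi/2$ and their distance is $\sin\Delta$. If not, one of them has $|c|=1$, and their distance is at least $\sin\min\{\Delta,\pi/2\}$. In both cases, $\Delta\le2\|v-\bar u\|$.

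Now slide the points along their curves to a common phase. If the short interval between their phases contains $0$, slide both to phase $0$. Otherwise slide the earlier point forward. Neither move passes an endpoint. The resulting points are within $\|v-\bar u\|+\sqrt2\Delta<\eta$ of each other, so they coincide. Thus $\bar u=\gamma(t)$ and $v=\gamma(t')$ lie on one curve, with $|t'-t|=\Delta$. Minimality of $\bar u$ gives $(t'-t)\ip{\nu}{\gamma'(t)}\le0$. Taylor's formula then gives $\ip{\nu}{v-\bar u}\le\|\nu\|\Delta^2$, which proves (\ref{eq:reach}).

Let $u,u'$ be within $2\rho$ of $\Gamma$. Applying (\ref{eq:reach}) to both yields
\[
\|\bar u-\bar u'\|^2\le\ip{u-u'}{\bar u-\bar u'}+(40\rho/\eta)\|\bar u-\bar u'\|^2.
\]
So in this neighborhood the nearest point is unique and $2$-Lipschitz, and $\dist(u,\Gamma)^2$ has gradient $2\nu$. Define
\[
s(u)=\bigl(\max\{0,\,1-\dist(u,\Gamma)^2/\rho^2\}\bigr)^2.
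\]
Then $\nabla s=-4\rho^{-2}\sqrt s\,\nu$ has norm at most $4/\rho$ and is $20\rho^{-2}$-Lipschitz. The support of $s$ lies in $\{\|u\|<2\}$.

\subsection{The field}

\paragraph{Background.} Put $\ell=\|u\|$. For $j=2,3,4$, fix a $C^2$ cutoff $\chi_j(\ell)$ equal to $1$ for $\ell\le j$ and to $0$ for $\ell\ge j+1$. Define
\[
x=\chi_3c_1+(1-\chi_4)\cos\ell,\qquad y_0=2\chi_2c_2+2(1-\chi_4)\sin\ell,\qquad z_0=-\chi_2c_1c_2+f(\ell),
\]
with $f$ chosen below. Let $k(\ell)=2(1-\chi_4)\sin\ell\cdot((1-\chi_4)\cos\ell)'$. Then
\[
G_0:=\nabla z_0+y_0\nabla x=-\chi_2Ju+(f'+k-\chi_2'c_1c_2)\,u/\ell.
\]
We have $k=0$ for $\ell\le4$ and $k=\cos2\ell-1$ for $\ell\ge5$. Fix a $C^2$ function $f$ such that
\[
f=-\ell^2/4\ \text{ on }[0,2],\qquad f'+k+5|\chi_2'|\le-\tfrac12\ \text{ on }[2,6],\qquad f'=-\cos2\ell\ \text{ on }[6,\infty).
\]
Then $x,y_0,z_0$ and their first two derivatives are bounded by an absolute constant. Moreover, $G_0(u)=-Ju-u/2$ for $\ell\le2$, and $\ip{G_0(u)}{u}\le-\ell/2$ for $\ell\ge2$.

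\paragraph{Near the curves.} Let $z_1=c_1c_2-c_2/2+6$, and define
\[
z=z_0+s\,(z_1-z_0),\qquad y=y_0-4sc_2.
\]
Properties (i) and (ii) follow from the bounds above. If $u$ is within $\rho$ of the arc of $\xi\to\xi'$, then $w_2$ is within $\rho$ of $\xi$ or $w_1$ is within $\rho$ of $\xi'$. This gives (iv).

On $\{\|u\|\le2\}$ we have $x=c_1$ and $z_1-z_0=2c_1c_2-c_2/2+\ell^2/4+6\ge1$. Put $G_1=\nabla z_1-2c_2e_1=Ju-e_2/2$. Where $s>0$,
\begin{equation}\label{eq:G}
G=(1-s)G_0+sG_1-\kappa\nu,\qquad \kappa=4\rho^{-2}(z_1-z_0)\sqrt s\ge4\rho^{-2}\sqrt s.
\end{equation}
On this ball, $G_0$ and $G_1$ have norm at most $3$ and are $\frac32$-Lipschitz. They point in opposite directions along the curves:
\begin{equation}\label{eq:along}
\ip{G_1(\gamma)}{\gamma'}\ge\tfrac12,\qquad \ip{G_0(\gamma)}{\gamma'}\le-\tfrac14\|\gamma\|.
\end{equation}
On an edge arc, the two products are $1-\frac12\cos t$ and $-1-\frac12\ip{\gamma}{\gamma'}$. Here $|\ip{\gamma}{\gamma'}|\le1$, because only one block $w_j$ moves at a time, with norm and speed at most $1$. On the initial arc, the products are $\frac12$ and $-\cos^2t-\frac12\cos t\,|\sin t|\le-\frac12\cos t$, and $\|\gamma\|=\cos t$. This proves (\ref{eq:along}).

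\subsection{Proof of property (iii)}

If $s(u)=0$, then $G(u)=G_0(u)$, and $\|u\|\ge\rho$ because $0\in\Gamma$. The radial component of $G_0$ gives $\|G(u)\|\ge\rho/2$.

Now let $s(u)>0$, so that $\|\nu\|<\rho$. We may assume that $\bar u=\gamma(t)$ is not the point of an end. Then $\ip{\nu}{\gamma'(t)}=0$, except when $\bar u=0$, where $\ip{\nu}{\gamma'(t)}\le0$. There are three layers.

\emph{Inner layer: $\|\nu\|\le\rho/10$.} Here $s\ge0.98$. By (\ref{eq:G}) and (\ref{eq:along}),
\[
\ip{G}{\gamma'}\ge0.98\cdot0.49-0.02\cdot3\sqrt2>0.39,
\]
so $\|G\|\ge1/4$.

\emph{Middle layer: $\|\nu\|>\rho/10$ and $\sqrt s\ge10\rho$.} Here $\kappa\|\nu\|\ge4$, so $\|G\|\ge4-3=1$.

\emph{Outer layer: $\sqrt s<10\rho$.} Here $\|\nu\|\ge\rho/2$. The vector $\tilde G=G_0(u)-\kappa\nu$ satisfies $\|G-\tilde G\|\le6s\le0.06\rho$. It is therefore enough to show $\|\tilde G\|\ge\rho/4$.
\begin{itemize}[leftmargin=*]
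\item If $\|\bar u\|>20\rho$, then $\ip{\nu}{\gamma'}=0$. By (\ref{eq:along}), $\ip{\tilde G}{\gamma'}\le-5\rho+\frac32\sqrt2\rho<-2\rho$, so $\|\tilde G\|\ge\rho$.
\item If $\|\bar u\|\le20\rho$, then (\ref{eq:reach}) with $v=0$ gives $-\ip{\nu}{\bar u}\le0.4\rho\|\nu\|\le\|\nu\|^2$. Hence $\ip{\nu}{u}\ge0$ and $\ip{\tilde G}{u}\le-\|u\|^2/2$. As $\|u\|\ge\|\nu\|\ge\rho/2$, we get $\|\tilde G\|\ge\rho/4$.
\end{itemize}
In every case $\|G(u)\|\ge\rho/8$, which completes the proof.

\section{Proof of Theorem~\ref{thm:ppad}}\label{app:ppad}

\paragraph{Part (a).} We first make the chart explicit. For $D=1$, the field $W(p)=W(0)+Bp$ is affine. Its curl is constant and lies in the kernel of the skew matrix $B$. So $h$ is constant, and it is nonzero by (\ref{eq:h0}) and Schur's identity. Write $B=\frac12(lm^\top-ml^\top)$ with $l,m\in\R^3$, so that $\curl W=m\times l$. Let $p^*=\pi_{\rm ref}$, and define
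\[
X=\ip{l}{p-p^*},\qquad Y=\ip{m}{p-p^*},\qquad Z=\ip{W(p^*)}{p-p^*}-\tfrac12XY-\beta\KL(p\|p^*).
\]
Then $W-\beta\nabla\KL=\nabla Z+Y\nabla X$. At $p^*$, the gradients of $X,Y,Z$ are $l,m,W(p^*)$. They are linearly independent because $h\ne0$. Thus $(X,Y,Z)$ is a fixed analytic chart. On a small cube, its inverse $\Psi$ is computable in polynomial time by the contraction iteration of the inverse function theorem. Let $\pi_\theta=p(\theta)$ as in (\ref{eq:inst}). Then $F_\beta(\theta)=2b^2\rho^2G(2\theta)$, and the stated promises hold for a small rational $b$.

We reduce from \textsc{End-of-Line}, which is PPAD-complete~\cite{Pap}. Its input is a path system on $\{0,1\}^k$, given by predecessor and successor circuits, and the task is to find an end. Take a binary linear code of length $n=O(k)$ with polynomial-time encoding and polynomial-time correction of $\eta^2n$ errors, for an absolute rational $\eta>0$~\cite{Justesen}. Let $\cX$ be the set of codewords divided by $\sqrt n$, and let $d=2n+2$.

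If a block $w_j$ is within $2\rho$ of a vertex, then rounding $\sqrt n\,w_j$ makes at most $16\rho^2n\le\eta^2n$ errors. Decoding therefore finds the vertices in Lemma~\ref{lem:field}(iv), and the circuits give the constantly many arcs that matter. On each arc, $t\mapsto\|u-\gamma(t)\|^2$ has second derivative at least $1$ wherever $\|u-\gamma(t)\|\le1/4$. A grid of constant size followed by bisection thus computes $s$ and $\nabla s$ to any precision. The functions $\chi_j$ and $f$ can be taken piecewise elementary. So $\pi_\theta$ and its Jacobian are computable in polynomial time. By Lemma~\ref{lem:field}(iii), any $\theta$ with $\|F_\beta(\theta)\|\le b^2\rho^3/8$ decodes to an end.

\paragraph{Part (b).} We use the following result of~\cite{BCCF}. There is a constant $\eps'>0$ such that, given $A\in[-1,1]^{d\times d}$ and $b\in[-1,1]^d$, it is PPAD-hard to find $\theta\in[0,1]^d$ with $\ip{A\theta+b}{\theta'-\theta}\le\eps'$ for all $\theta'\in[0,1]^d$.

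Consider a prompt whose logits are shifted from the reference by $\delta L\theta$, for a matrix $L$. It contributes $\delta L^\top w(\delta L\theta)$ to $F$, where $w$ is its field in logit coordinates. Together with its copy for $-L$, it contributes $2\delta^2L^\top w'(0)L\theta+O(\delta^3)$. We use two kinds of prompts.
\begin{itemize}[leftmargin=*]
\item Take rewards $0,1,2$, a uniform reference, and $L\theta=(\theta_i,\theta_j)$ acting on the last two logits. In probability coordinates, the planar curl is $-2B_{12}=-2(\varsigma(2)-2\varsigma(1))\ne0$. Logits form a chart, so $w'(0)$ is not symmetric. Exchanging $i$ and $j$ reverses the skew part. Nonnegative weights on these prompts therefore match the skew part of $A$.
\item Take rewards $(1,0)$ or $(0,1)$ and reference $(\frac23,\frac13)$. Then $w(t)=\pm\varsigma(1)\sigma'(\log2+t)$, so $w(0)$ and $w'(0)$ are nonzero and available with either sign. The choices $L\theta=\theta_i$ and $L\theta=\theta_i+\theta_j$ supply any symmetric correction. Unpaired prompts with shift $\delta^2\theta_i$ supply $b$.
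\end{itemize}
The total weight is $\Lambda=O(d^2)$. Normalizing the weights to probabilities gives $F(\theta)=(\delta^2/\Lambda)\bigl(A\theta+b+O(d^2\delta)\bigr)$ on the cube. Take $\delta$ to be a small constant times $d^{-3}$, and round the probabilities to rationals with polynomial precision. A solution of accuracy $\eps'\delta^2/(2\Lambda)$ then solves the affine problem.

\section{Proof of Theorem~\ref{thm:lottery}}\label{app:lottery}

The lottery in each stage exists by the minimax theorem. Stage $j$ makes at most $3j^2$ estimates. By Lemma~\ref{lem:est} and Hoeffding's inequality, each costs $O(d^2\eps^{-4}\log(2j))$ comparisons. All estimates are accurate with probability at least $1-\sum_j3/(100j^2)\ge0.95$. We work on this event.

\paragraph{Correctness.} At termination, $\Phi(\theta^+,\lambda)\le4\delta$ for every $\theta\in\cC$. By antisymmetry, $\E_{\theta\sim\lambda}\Phi(\theta,\lambda)=0$. Averaging (\ref{eq:step}) over $\lambda$, with $\alpha=\eps/2$, gives
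\[
\frac{\eps^2}4=4\delta\ge\frac\eps2\Bigl(\E_{\theta\sim\lambda}\|\nabla_1\Phi(\theta,\lambda)\|-\frac\eps2\Bigr).
\]
So $\lambda$ is $\eps$-stationary.

\paragraph{Number of stages.} Define $\psi_\lambda(a)=\E_{\theta'\sim\lambda}\E\,\varsigma(a-\bar r_{\theta'})$, so that $\Phi(\theta,\lambda)=\E\,\psi_\lambda(\bar r_\theta)$. Suppose a stage with lottery $\lambda$ adds $\theta^+$. Then $\Phi(\theta^+,\lambda)>2\delta$, whereas every later lottery $\lambda'$ has $\Phi(\theta^+,\lambda')\le\delta$. The functions $\psi_\lambda$ of different stages are therefore more than $\delta$ apart in the supremum norm over possible batch means. They take values in $[-\frac12,\frac12]$.

In case (a), this bounds the number of stages by $(1+1/\delta)^m$.

In case (b), the functions $\psi_\lambda$ extend holomorphically, with a common bound, to a fixed complex neighborhood of $[0,H]$. By Bernstein's approximation theorem, each is within $\delta/4$ of a polynomial of degree at most $k=O(\log(1/\delta))$. These polynomials are $\delta/2$-separated and lie in the unit ball of a normed space of dimension $k+1$. So there are at most $(1+4/\delta)^{k+1}=\exp(O(\log^2(2/\eps)))$ stages.

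A run of $J$ stages uses $O(d^2\eps^{-4}J^3\log(2J))$ comparisons, which gives both bounds.

\end{document}
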